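\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{definition}
\newtheorem{lemma}{\normalfont\bfseries Lemma}
\newtheorem{theorem}{\normalfont\bfseries Theorem}
\newtheorem{assumption}{\normalfont\bfseries Assumption}
\newtheorem{definition}{\normalfont\bfseries Definition}
\newtheorem{remark}{\normalfont\bfseries Remark}
\newtheorem{example}{\normalfont\bfseries Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rv}{\mathcal{R}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vr}{V_{\rm r}}
\newcommand{\Wr}{W_{\rm r}}
\newcommand{\dH}{d_{\rm H}}
\newcommand{\ee}{{\rm e}}
\DeclareMathOperator{\dist}{dist}
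\DeclareMathOperator{\conv}{conv}

\title{\LARGE \bf
Existence and Accuracy of Reduced Order Models\\ for Safety-Critical Control
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Safe controllers for walking robots and other complex machines are commonly designed on a reduced order model with bounded inputs, assuming that the model is given and can be tracked.
This paper determines when such a model exists.
The full order system may be hybrid, underactuated and actuation-limited, provided that its reduced order state has bounded speed.
The answer is governed by how far the system can advance in a given direction within a given time.
Suppose that this progress is a Lipschitz function of the reduced order state up to an error $\eps$.
Then, for undisturbed systems whose reduced order states form a closed convex set, we construct a control-affine model that predicts the optimal finite-horizon safety margin in every environment within $O(\eps^{1/2})$.
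Conversely, an accurate Lipschitz model forces $\eps$ to be small.
The error is $O(\eps^{2/3})$ if the undisturbed system is rotationally symmetric and its progress is independent of the state up to $\eps$ at all times.
A given Lipschitz model that outruns the system by at most $\eps$ overestimates safety by $O(\eps^{1/3})$, even under disturbances.
These three exponents are shown to be optimal.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

A walking robot has dozens of states, intermittent contacts and saturating motors, whereas a collision is decided by its position and heading alone.
Safe behavior is therefore usually designed on a reduced order model (ROM), such as a unicycle, and realized on the full order system (FOS) by a tracking controller.
The input bounds of the ROM stand in for everything that the FOS is unable to do.

Control barrier functions (CBFs)~\cite{ames2017} and reachability analysis~\cite{bansal2017} certify safety on the ROM, and the backup set method~\cite{gurriet2020} makes CBFs compatible with input bounds.
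Molnar and Ames~\cite{molnar2023} carried the backup set method over to the FOS.
They take the ROM as given and assume a bound on the discrepancy between the two systems.
Backup sets that withstand such a discrepancy were developed in~\cite{vanwijk2024}.
Other routes from the ROM to the FOS use tracking error bounds~\cite{herbert2017}, simulation functions~\cite{girard2007,bousias2026}, singular perturbations~\cite{digregorio2026} and barrier morphisms~\cite{ames2026}.
The cost of discarding part of the state when a certificate is transferred is analyzed in~\cite{mootz2026}, and exact reductions of smooth systems are studied in~\cite{tabuada2004}.
A prior question remains.
For a given machine with given actuators, is there any ROM whose verdicts on safety are nearly correct, and how accurate can it be?

The closest answers come from averaging.
In a singularly perturbed control system, the slow motion is approximated by a differential inclusion if optimal time averages forget the initial fast state~\cite{gaitsgory1992}.
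Rates are available when the fast dynamics are controllable or stable~\cite{grammel1997}.
In the homogenization of periodic, coercive Hamilton-Jacobi equations, the exponent $1/3$ was obtained without convexity~\cite{capuzzo2001}.
For convex Hamiltonians the exponent is $1/2$ with slow variables~\cite{han2023}, and $1$ without slow variables or state constraints~\cite{tran2021}.
These results rely on a prescribed two-scale structure.
Our criterion is a quantitative form of the forgetting condition in~\cite{gaitsgory1992}, and it needs no such structure.

This paper shows that safety in arbitrary environments is governed by the ability to escape flat walls.
There are three contributions, all for systems whose reduced order state has bounded speed.
First, a given Lipschitz ROM is shown to be nearly sound if and only if the FOS nearly keeps up with it in each direction.
This yields an always feasible safety filter from any sufficiently robust invariant set of the ROM.
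Second, as the main result, a Lipschitz ROM that is nearly sound and nearly complete over a finite horizon is shown to exist if and only if directional progress is nearly a Lipschitz function of the reduced order state.
For undisturbed systems whose reduced order states form a closed convex set, we construct the model, its input set and a tracking controller, so that the discrepancy bound assumed in~\cite{molnar2023} becomes a conclusion for a nearby virtual state.
Third, we improve the accuracy under rotational symmetry, and we prove matching lower bounds for undisturbed systems.

\section{SAFETY MARGINS AND PROGRESS}
\label{sec:setting}

Norms are Euclidean and $\dH$ is the Hausdorff distance.
The letter $C$ denotes absolute constants that may change from line to line.

\subsection{Full Order System}

Consider a FOS with state $X$, actuator input $U$ and disturbance $w$.
It may be given by:
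\begin{equation}
    \dot{X} = F(X,w) + G(X,w) U
\end{equation}
with $U$ in a bounded set, but impacts and discrete modes are also allowed.
We use only three properties.
The state $X(t)$ is determined by $X(0)$ and the signals $U,w$ on $[0,t)$.
The system is time-invariant and can be restarted from $X(t)$.
The classes of signals are closed under time shifts and locally finite concatenation.
The FOS is {\em undisturbed} if there is only one signal $w$.

A {\em controller} is a map ${w \mapsto U}$ such that $U$ on $[0,t)$ depends only on $w$ on $[0,t)$, for all $t$.
Internal requirements, such as not falling, define an operating region $\X$.
A controller is {\em admissible} from $X$ if it keeps the state in $\X$ for all $w$.
All controllers below are admissible, and this property is preserved when controllers are restarted or switched.
The {\em reduced order state} is ${x = P(X) \in \R^n}$, and a resulting curve $x(t)$ is called a {\em motion}.

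\begin{assumption} \label{assum:speed}
Every ${X \in \X}$ has an admissible controller, and there exists ${M>0}$ such that every motion satisfies ${\|x(t)-x(s)\| \leq M|t-s|}$.
\end{assumption}

\noindent This assumption is in force throughout the paper.

\subsection{Reduced Order Models}

A ROM is a control-affine system with state ${y \in \R^n}$:
\begin{equation}
    \dot{y} = f(y) + g(y) u, \quad u \in \U,
\label{eq:rom}
\end{equation}
where ${\U \subset \R^m}$ is compact and convex, inputs are measurable, and $f,g$ are bounded and locally Lipschitz.
It is called {\em $L$-Lipschitz} if its velocity sets ${\F(y) = f(y)+g(y)\U}$ satisfy ${\dH(\F(y),\F(y')) \leq L\|y-y'\|}$.
Following~\cite{molnar2023}, we also consider it with a discrepancy $d$:
\begin{equation}
    \dot{y} = f(y) + g(y) u + d, \quad \|d\| \leq \delta.
\label{eq:romd}
\end{equation}

In a {\em ROM with disturbance}, $f$ and $g$ also depend continuously on a disturbance $w$ in a compact set.
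Such a model is $L$-Lipschitz if its right-hand side is $L$-Lipschitz in $y$ for each $u,w$.
Every ROM is itself a system in the above sense, with $P$ the identity.

We use two results of Filippov~\cite{aubin1990}.
Every solution of ${\dot{y} \in \F(y)}$ solves~(\ref{eq:rom}) with a measurable input.
Moreover, if~(\ref{eq:rom}) is $L$-Lipschitz and an absolutely continuous curve $z$ satisfies ${\dist(\dot{z},\F(z)) \leq Lr}$ almost everywhere, then some solution $y$ of~(\ref{eq:rom}) satisfies:
\begin{equation}
    \|y(t)-z(t)\| \leq (\ee^{Lt}-1) r, \quad \forall t \geq 0.
\label{eq:filippov}
\end{equation}

\subsection{Accuracy of a Model}

Fix a horizon ${T>0}$.
An {\em environment} is a continuous function ${h : [0,T] \times \R^n \to \R}$ that is $1$-Lipschitz in $x$, with safe set ${\{h \geq 0\}}$.
An example is the signed distance from any collection of moving obstacles.

\begin{definition}
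The {\em safety margin} of the FOS is:
\begin{equation}
    V(X,h) = \sup_{\text{controllers}} \ \inf_{w} \ \min_{t \in [0,T]} h \big( t,x(t) \big).
\end{equation}
With $\Vr$ denoting the same quantity for a ROM, the {\em optimism} and the {\em error} of the ROM are:
\begin{align}
\begin{split}
    E_+ & = \sup_{X,h} \big( \Vr(P(X),h) - V(X,h) \big), \\
    E & = \sup_{X,h} \big| \Vr(P(X),h) - V(X,h) \big|.
\end{split}
\end{align}
\end{definition}

Small $E_+$ means that whatever is safe on the ROM is nearly safe on the FOS.
Small $E$ means, in addition, that no controller of the FOS does much better than the ROM predicts.

For a unit vector $p$, define the {\em progress} of the FOS by:
\begin{equation}
    W(X,p,t) = \sup_{\text{controllers}} \ \inf_{w} \ p^\top \big( x(t)-x(0) \big),
\label{eq:progress}
\end{equation}
and define $\Wr$ likewise for a ROM.
For ${t \leq T}$, progress is the safety margin against the moving wall ${h(s,x) = p^\top(x-P(X)) + M'|s-t|}$, where $M'$ bounds the speeds of both systems.
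Hence:
\begin{equation}
    -E \leq \Wr(P(X),p,t) - W(X,p,t) \leq E_+.
\label{eq:walls}
\end{equation}
Furthermore, an $L$-Lipschitz ROM satisfies:
\begin{equation}
    |\Wr(y,p,t) - \Wr(y',p,t)| \leq (\ee^{Lt}-1)\|y-y'\|.
\label{eq:romprogress}
\end{equation}
This follows by applying~(\ref{eq:filippov}) to a translated solution.
For a ROM with disturbance, it follows from Gronwall's inequality when the same controller is used at $y$ and $y'$.

\begin{definition}
The {\em shortfall} of the FOS relative to a ROM is:
\begin{equation}
    \sigma = \sup \big( \Wr(P(X),p,t) - W(X,p,t) \big).
\end{equation}
For ${L \geq 0}$, the {\em defect} of the FOS is:
\begin{align}
\begin{split}
    \eps_L = \sup \big( & W(X,p,t) - W(X',p,t) \\
    & - (\ee^{Lt}-1)\|P(X)-P(X')\| \big).
\end{split}
\label{eq:defect}
\end{align}
The suprema are over ${X,X' \in \X}$, ${\|p\|=1}$ and ${t \in [0,T]}$.
\end{definition}

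The defect involves neither a model nor an environment.
It measures how much the discarded states affect progress.

\begin{example}[Legged locomotion] \label{ex:legged}
Consider an undisturbed robot on flat ground, so that rigid displacements in the plane map its states and motions to states and motions.
Suppose that within time $T_0$ it can go from any state in $\X$ to a rigidly displaced copy of any other.
Let $x$ consist of the planar position and the heading angle ${\psi \in \R}$.

From $X'$, the robot can reach a copy of $X$ and then replay any motion from $X$.
The transition and the delay change the displacement at time $t$ by at most $2MT_0$.
The replay is rotated by at most ${\|P(X)-P(X')\| + MT_0}$, which changes the displacement by at most $Mt$ times this angle.
Thus ${\eps_L \leq MT_0(2+MT)}$ for ${L=M}$.

If a translated copy can always be reached within $T_0$, then $x$ may be the position alone, and ${\eps_0 \leq 2MT_0}$ for every horizon.
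In both cases, the velocity may oscillate with an amplitude of order $M$ during the gait.
\end{example}

\section{SAFETY WITH A GIVEN MODEL}
\label{sec:given}

\subsection{Soundness}

The following comparison applies to any two systems of Section~\ref{sec:setting}.
It is proven by the extremal shift of Krasovskii and Subbotin~\cite{krasovskii1988}; see also~\cite{blackwell1956}.

\begin{lemma} \label{lemma:comparison}
\textit{
Let systems $1$ and $2$ satisfy Assumption~\ref{assum:speed} with the same $M$.
Let ${\eps,L \geq 0}$ and ${\Delta = T/N}$, where $N$ is a positive integer.
Suppose that for all states $X,Y$ and unit vectors $p$:
\begin{align}
\begin{split}
    W_2(Y,p,\Delta) \leq {} & W_1(X,p,\Delta) + \eps \\
    & + (\ee^{L\Delta}-1)\|P_2(Y)-P_1(X)\|.
\end{split}
\label{eq:comparison}
\end{align}
Then, for every $h$ and whenever ${P_1(X)=P_2(Y)}$:
\begin{equation}
    V_2(Y,h) - V_1(X,h) \leq \ee^{LT} \big( N\eps + 3MT/\sqrt{N} \big).
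\end{equation}
}
\end{lemma}

\noindent All lemmas are proven in the Appendix.

\begin{theorem} \label{thm:sound}
\textit{
Consider a FOS and an $L$-Lipschitz ROM with speed at most $M$, each with or without disturbance.
Then:
\begin{equation}
    \sigma \leq E_+ \leq 5 \ee^{LT} (\sigma M^2T^2)^{1/3}.
\end{equation}
}
\end{theorem}

\begin{proof}
The first inequality follows from~(\ref{eq:walls}).
By~(\ref{eq:romprogress}), condition~(\ref{eq:comparison}) holds with ${\eps=\sigma}$ for every $N$, the FOS being system $1$.
If ${\sigma=0}$, let ${N \to \infty}$.
If ${0<\sigma \leq MT}$, take ${N = \lceil (MT/\sigma)^{2/3} \rceil}$.
If ${\sigma > MT}$, use ${E_+ \leq 2MT}$.
\end{proof}

\subsection{Safety Filter with Bounded Actuation}

A robust invariant set of the ROM turns this into a guarantee for all time.

\begin{definition}
A nonempty closed set ${\K \subseteq \R^n}$ is {\em $\delta$-robust} if, for every ${y(0) \in \K}$ and every constant $d$ with ${\|d\| \leq \delta}$, some input keeps the solution of~(\ref{eq:romd}) in $\K$.
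\end{definition}

For example, the set of states from which a backup controller safely reaches a robust backup set under all such discrepancies has this property~\cite{vanwijk2024}.

Fix ${\eps > \sigma}$, ${\rho>0}$ and ${\Delta \in (0,T]}$.
At each time $k\Delta$, the safety filter finds a point ${y_k \in \K}$ nearest to ${x_k = x(k\Delta)}$.
If ${\|y_k-x_k\| \leq \rho}$, any desired admissible controller is allowed until the next sample.
Otherwise, with ${p = (y_k-x_k)/\|y_k-x_k\|}$, the filter applies a controller that guarantees:
\begin{equation}
    p^\top(x_{k+1}-x_k) \geq \Wr(x_k,p,\Delta) - \eps.
\label{eq:filter}
\end{equation}

\begin{theorem} \label{thm:filter}
\textit{
Consider a FOS, possibly disturbed, an $L$-Lipschitz ROM~(\ref{eq:rom}) with speed at most $M$, and a $\delta$-robust set $\K$, where:
\begin{equation}
    \eps/\Delta + 4L\rho + 5M^2\Delta/\rho \leq \delta \leq M.
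\label{eq:filtercondition}
\end{equation}
Then~(\ref{eq:filter}) can always be met by an admissible controller, and ${\dist(x(0),\K) \leq 2\rho}$ implies ${\dist(x(t),\K) \leq 3\rho}$, ${\forall t \geq 0}$.
}
\end{theorem}

\begin{proof}
Feasibility follows from ${\eps>\sigma}$.
Condition~(\ref{eq:filtercondition}) gives ${\delta\Delta \leq M\Delta \leq \rho}$ and ${L\Delta \leq 1}$.
Hence it suffices to show that ${r_k = \dist(x_k,\K) \leq 2\rho}$ implies ${r_{k+1} \leq 2\rho}$.
This is immediate if ${r_k \leq \rho}$.

Otherwise, let ${y(t) \in \K}$ solve~(\ref{eq:romd}) from $y_k$ with ${d=-\delta p}$.
The curve ${z(t) = y(t) - (r_k-\delta t)p}$ starts at $x_k$ and satisfies ${\dist(\dot{z},\F(z)) \leq Lr_k}$ on $[0,\Delta]$.
By~(\ref{eq:filippov}) and ${\ee^{L\Delta}-1 \leq 2L\Delta}$:
\begin{equation}
    p^\top(y(\Delta)-y_k) \leq \Wr(x_k,p,\Delta) + 4L\rho\Delta - \delta\Delta.
\end{equation}
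Expanding ${\|y(\Delta)-x_{k+1}\|^2}$ and using~(\ref{eq:filter}), we obtain:
\begin{equation}
    r_{k+1}^2 \leq r_k^2 + 2r_k(\eps + 4L\rho\Delta - \delta\Delta) + 9M^2\Delta^2.
\end{equation}
By~(\ref{eq:filtercondition}) and ${r_k>\rho}$, the right-hand side is at most $r_k^2$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:filter} needs only a family of maneuvers that achieve~(\ref{eq:filter}).
It needs no tracking controller and no bound on the instantaneous discrepancy.
With ${\Delta \propto \eps^{2/3}}$ and ${\rho \propto \eps^{1/3}}$, both the clearance and the required robustness $\delta$ are $O(\eps^{1/3})$.
\end{remark}

\section{EXISTENCE OF REDUCED ORDER MODELS}
\label{sec:existence}

We now drop the assumption that a ROM is given.

\subsection{Construction of the Model and the Tracking Controller}

Let the FOS be undisturbed.
Fix ${\eps>\eps_L}$ and ${\Delta \in (0,T]}$ with ${L\Delta \leq 1/8}$.
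The mean velocities available from $X$, and their convex hull, are:
\begin{equation}
    \Rv(X) = \Big\{ \frac{x(\Delta)-x(0)}{\Delta} \Big\}, \quad
    \A(X) = \conv \Rv(X),
\end{equation}
where $x$ ranges over the motions from $X$.
The support function of $\A(X)$ is ${W(X,\cdot,\Delta)/\Delta}$, so~(\ref{eq:defect}) yields:
\begin{equation}
    \dH(\A(X),\A(X')) < 2L\|P(X)-P(X')\| + \eps/\Delta.
\label{eq:hulls}
\end{equation}
These sets can be interpolated by a ROM.

\begin{lemma} \label{lemma:interpolation}
\textit{
If ${L>0}$ and $P(\X)$ is closed and convex, then there is a $4\sqrt{n}L$-Lipschitz ROM~(\ref{eq:rom}) with speed at most $M$ such that, for all ${y \in \R^n}$ and ${X \in \X}$:
\begin{equation}
    \dH(\F(y),\A(X)) \leq 2L\|y-P(X)\| + 4\sqrt{n}\,\eps/\Delta.
\label{eq:match}
\end{equation}
}
\end{lemma}

Tracking this ROM is not immediate.
The set $\Rv(X)$ may be far from convex, and only its convex hull is known to vary slowly with $X$.
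Extremal shift handles this, but it gives the exponent $1/3$.
Instead, we store the unserved commands as a point of $\A(X)$, decompose that point afresh at each step, and serve its largest component.
Serving the largest backlog is a classical scheduling rule for a fixed set of tasks~\cite{perkins1989}.
Here, Carath\'eodory's theorem limits the number of tasks to ${n+1}$ even though they change at every step.

\begin{theorem} \label{thm:tracking}
\textit{
Consider an undisturbed FOS, $\eps$ and $\Delta$ as above, and a ROM~(\ref{eq:rom}) with speed at most $M$ that satisfies~(\ref{eq:match}).
For a suitable absolute constant $C$, let:
\begin{equation}
    \delta = Cn(LM\Delta + \eps/\Delta), \quad \rho = Cn(M\Delta+\eps).
\label{eq:deltarho}
\end{equation}
(a) There is a causal tracking controller with the following property.
From any ${X \in \X}$ and for any measurable command ${u(t) \in \U}$, it generates a motion $x$ of the FOS and a solution $y$ of~(\ref{eq:romd}) with:
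\begin{equation}
    y(0)=x(0), \quad \|y(t)-x(t)\| \leq \rho, \quad \forall t \geq 0.
\label{eq:close}
\end{equation}
The discrepancy $d$ is constant on each sampling interval and is known at its start. \\
(b) Conversely, every motion $x$ of the FOS satisfies~(\ref{eq:close}) for some solution $y$ of~(\ref{eq:romd}).
}
\end{theorem}

\begin{proof}
Write ${\beta = n(LM\Delta+\eps/\Delta)}$, and let the index $k$ refer to time $k\Delta$.

(a) The controller stores $y$ and a point ${a_k \in \A(X_k)}$, with ${y_0=x_0}$ and $a_0$ arbitrary.
Define:
\begin{equation}
    e_k = y_k - x_k - (n+1)\Delta(a_k-a_0), \quad e_0=0.
\label{eq:backlog}
\end{equation}
By Carath\'eodory's theorem, $a_k$ is a convex combination of ${n+1}$ points of $\Rv(X_k)$.
One of them, $b_k$, has weight at least ${1/(n+1)}$.
Therefore:
\begin{equation}
    (n+1)a_k - b_k = n c_k \quad \text{for some } c_k \in \A(X_k).
\label{eq:serve}
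\end{equation}
During step $k$, the controller executes a motion with mean velocity $b_k$, and it integrates~(\ref{eq:romd}) with ${d=-e_k/\Delta}$.
On this step:
\begin{equation}
    \|y(t)-x_k\| \leq 2\|e_k\| + (2n+3)M\Delta.
\label{eq:during}
\end{equation}

Let $v_k$ be the mean of ${f(y)+g(y)u}$ over the step.
By~(\ref{eq:match}), (\ref{eq:during}) and convexity, there is ${c_k' \in \A(X_k)}$ with:
\begin{equation}
    \|v_k-c_k'\| \leq 4L\|e_k\| + C\beta.
\end{equation}
The point ${(nc_k+c_k')/(n+1)}$ lies in $\A(X_k)$.
By~(\ref{eq:hulls}), at the end of the step we can choose ${a_{k+1} \in \A(X_{k+1})}$ within ${2LM\Delta+\eps/\Delta}$ of it.
Now~(\ref{eq:backlog}) and~(\ref{eq:serve}) give:
\begin{align}
\begin{split}
    e_{k+1} & = \Delta \big( v_k + nc_k - (n+1)a_{k+1} \big), \\
    \|e_{k+1}\| & \leq 4L\Delta\|e_k\| + C\beta\Delta.
\end{split}
\end{align}
Since ${4L\Delta \leq 1/2}$, we have ${\|e_k\| \leq C\beta\Delta}$ for all $k$.
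This bounds $d$, and~(\ref{eq:during}) yields~(\ref{eq:close}).

(b) Let $y$ interpolate the samples $x_k$ linearly, so that ${\|y-x\| \leq M\Delta}$.
On step $k$ we have ${\dot{y} \in \Rv(X_k)}$, hence ${\dist(\dot{y},\F(y)) \leq C\beta}$ by~(\ref{eq:match}).
\end{proof}

\begin{remark}
Part (a) is the bounded discrepancy assumption of~\cite{molnar2023}, established for the virtual state $y$.
The FOS obeys its actuation limits by construction.
The theorem also encloses the maximal safe set of the FOS for a constraint ${x(t) \in \S}$, ${\forall t \geq 0}$.
If the $\rho$-neighborhood of a $\delta$-robust set $\K$ lies in $\S$, then every $X$ with ${P(X) \in \K}$ can be kept safe.
If $X$ can be kept safe, then some solution of~(\ref{eq:romd}) from $P(X)$ stays within $\rho$ of $\S$.
With ${\Delta \propto \sqrt{\eps}}$, both $\delta$ and $\rho$ are $O(\sqrt{\eps})$.
\end{remark}

\subsection{Necessary and Sufficient Condition}

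We can now state the main result.

\begin{theorem} \label{thm:existence}
\textit{
Consider a FOS satisfying Assumption~\ref{assum:speed}, and let ${L,T>0}$. \\
(a) Every $L$-Lipschitz ROM, with or without disturbance, has error ${E \geq \eps_L/2}$. \\
(b) Let ${\eps_L < \eps \leq MT}$.
If the FOS is undisturbed and $P(\X)$ is closed and convex, then there is a $4\sqrt{n}L$-Lipschitz ROM~(\ref{eq:rom}) with:
\begin{equation}
    E \leq Cn\,\ee^{3LT} (\eps MT)^{1/2}.
\label{eq:half}
\end{equation}
(c) Let ${\eps_L < \eps \leq MT}$.
Without further assumptions, there is a $2L$-Lipschitz ROM with disturbance such that:
\begin{equation}
    E \leq C \ee^{3LT} (\eps M^2T^2)^{1/3}.
\label{eq:third}
\end{equation}
}
\end{theorem}

Part (c) uses the following lemma, which adapts the representation of Hamiltonians by games due to Evans and Souganidis~\cite{evans1984}.

\begin{lemma} \label{lemma:game}
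\textit{
Let ${\eps \geq \eps_L}$, ${\Delta \in (0,T]}$ and ${L\Delta \leq 1}$.
There is a $2L$-Lipschitz ROM with disturbance, with speed at most $5M$, such that for all $y$, $X$ and unit vectors $p$:
\begin{align}
\begin{split}
    & |\Wr(y,p,\Delta) - W(X,p,\Delta)| \\
    & \qquad \leq \eps + 5LM\Delta^2 + 2L\Delta\|y-P(X)\|.
\end{split}
\end{align}
}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
(a) By~(\ref{eq:walls}), $W(X,p,t)$ is within $E$ of $\Wr(P(X),p,t)$.
Inserting this and~(\ref{eq:romprogress}) into~(\ref{eq:defect}) gives ${\eps_L \leq 2E}$.

(b) Let ${N = \lceil 8LT + (MT/\eps)^{1/2} \rceil}$ and ${\Delta=T/N}$.
Take the ROM of Lemma~\ref{lemma:interpolation} and $\delta,\rho$ from~(\ref{eq:deltarho}).
If $y$ is within $\rho$ of some $P(X)$, applying~(\ref{eq:match}) twice gives:
\begin{equation}
    \dH(\F(y),\F(z)) \leq 2L\|y-z\| + C\delta, \quad \forall z \in \R^n.
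\label{eq:almost}
\end{equation}

Given a motion $z$ of the ROM from $P(X)$, use Theorem~\ref{thm:tracking}(a), choosing $u$ so that ${f(y)+g(y)u}$ is the point of $\F(y)$ nearest to $\dot{z}$.
Conversely, given a motion $x$ of the FOS, take $y$ from Theorem~\ref{thm:tracking}(b), set ${z(0)=x(0)}$, and let $\dot{z}$ be the point of $\F(z)$ nearest to $\dot{y}$.
Both differential equations have solutions, because their right-hand sides are bounded, measurable in time and continuous in the state.

In both cases,~(\ref{eq:almost}) gives ${\|\dot{y}-\dot{z}\| \leq 2L\|y-z\|+C\delta}$.
Thus every motion of either system is within ${\rho + C\delta T\ee^{2LT}}$ of a motion of the other on $[0,T]$.
Environments are $1$-Lipschitz, so the same quantity bounds $E$.
Finally, ${M\Delta \leq \sqrt{\eps MT}}$ and ${N\eps \leq (2+8LT)\sqrt{\eps MT}}$, which yields~(\ref{eq:half}).

(c) Let ${N = \lceil LT + (MT/\eps)^{2/3} \rceil}$ and ${\Delta=T/N}$, and take the ROM of Lemma~\ref{lemma:game}.
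Apply Lemma~\ref{lemma:comparison} in both directions with the constants $2L$, $5M$ and ${\eps+5LM\Delta^2}$.
This gives:
\begin{equation}
    E \leq \ee^{2LT} \big( N\eps + 5LMT^2/N + 15MT/\sqrt{N} \big),
\end{equation}
and~(\ref{eq:third}) follows.
\end{proof}

\begin{remark}
Consider a sequence of systems with common $n$, $M$ and $T$.
By Theorem~\ref{thm:existence}, they admit ROMs with disturbance that have uniformly bounded Lipschitz constants and vanishing errors if and only if ${\eps_L \to 0}$ for some $L$.
Under the hypotheses of part (b), the same holds for ROMs of the form~(\ref{eq:rom}).
If the defect is large, no tuning of an $L$-Lipschitz model or its input bounds makes it accurate.
\end{remark}

\begin{example}[Unicycle model] \label{ex:unicycle}
The ROM of Lemma~\ref{lemma:interpolation} can have many inputs, but symmetry simplifies it.
For the robot of Example~\ref{ex:legged} with position $(\xi,\zeta)$ and heading $\psi$, fix $X_0$ with ${P(X_0)=0}$ and consider:
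\begin{align}
\begin{split}
    \dot{\xi} & = u_1\cos\psi - u_2\sin\psi, \\
    \dot{\zeta} & = u_1\sin\psi + u_2\cos\psi, \\
    \dot{\psi} & = u_3, \qquad u \in \U = \overline{\A(X_0)}.
\end{split}
\end{align}
This is a unicycle with side slip.
Its velocity set at $y$ is the closure of $\A(X)$, where $X$ is the copy of $X_0$ placed at $y$.
Hence~(\ref{eq:hulls}) implies~(\ref{eq:match}), and Theorem~\ref{thm:tracking} applies.
With $\Delta$ as in the proof of Theorem~\ref{thm:existence}(b), the error is $O(\sqrt{T_0})$ as ${T_0 \to 0}$ for fixed $M,T$.
The input bounds of the model are thus given by the convex hull of the mean velocities that the actuators can produce.
\end{example}

\subsection{Rotational Symmetry}

Call an undisturbed FOS {\em isotropic} if, for every state $X$ and rotation $Q$ of $\R^n$, there is a state whose displacement curves ${x(t)-x(0)}$ are exactly those of $X$ rotated by $Q$.
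The robot of Example~\ref{ex:legged} is isotropic when $x$ is its position.
Isotropy allows the FOS to recover lost ground by cutting corners.

\begin{lemma} \label{lemma:pursuit}
\textit{
Let ${\eps>0}$, ${\eta \in (0,1)}$, and let an undisturbed FOS have the following properties. \\
(P1) Every motion satisfies ${\|x(t)-x(s)\| \leq |t-s|+\eps}$. \\
(P2) For every state, unit vector $p$ and ${t \geq 0}$, some motion satisfies ${p^\top(x(t)-x(0)) \geq t-\eps}$. \\
Then every curve from $P(X)$ with speed at most ${1-\eta}$ stays within $C\eps/\sqrt{\eta}$ of a motion from $X$ for all time.
Every motion stays within $C\eps/\sqrt{\eta}$ of a curve with the same initial point and speed at most ${1+\eta}$.
}
\end{lemma}

\begin{theorem} \label{thm:isotropic}
\textit{
Consider an undisturbed isotropic FOS with ${n \geq 2}$.
Suppose that its defect for ${L=0}$, with the supremum in~(\ref{eq:defect}) taken over all ${t \geq 0}$, is less than $\eps$.
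Then there is ${v \geq 0}$ such that the conclusions of Lemma~\ref{lemma:pursuit} hold for every ${\eta \in (0,1)}$ with the speeds ${(1 \mp \eta)v}$.
For every $T$, the ROM ${\dot{y}=u}$, ${\|u\| \leq v}$ has error:
\begin{equation}
    E \leq C \big( \eps + \eps^{2/3}(vT)^{1/3} \big).
\label{eq:twothirds}
\end{equation}
}
\end{theorem}

\begin{proof}
Let ${\eps'<\eps}$ be the defect.
By isotropy, ${\bar{W}(t) = \sup_X W(X,p,t)}$ is independent of $p$, and it is nonnegative.
Splitting and concatenating motions gives:
\begin{equation}
    \bar{W}(t)+\bar{W}(s)-\eps' \leq \bar{W}(t+s) \leq \bar{W}(t)+\bar{W}(s).
\end{equation}
So $\bar{W}$ is subadditive and ${\bar{W}-\eps'}$ is superadditive.
By Fekete's lemma, ${v = \lim_{t \to \infty}\bar{W}(t)/t}$ exists and ${vt \leq \bar{W}(t) \leq vt+\eps'}$.
Therefore ${|W(X,p,t)-vt| \leq \eps'}$.

If ${v=0}$, all motions stay within $\eps$ of their initial points, and the claims follow.
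Otherwise, rescaling time by $v$ gives (P1) and (P2), so Lemma~\ref{lemma:pursuit} applies.
Contracting a curve towards its initial point reduces its speed bound from $v$ to ${(1-\eta)v}$, or from ${(1+\eta)v}$ to $v$.
This moves it by at most $\eta vT$ on $[0,T]$.
Hence ${E \leq \eta vT + C\eps/\sqrt{\eta}}$, and ${\eta = \min\{1/2,(\eps/(vT))^{2/3}\}}$ gives~(\ref{eq:twothirds}).
\end{proof}

\begin{remark}
Suppose that the robot of Example~\ref{ex:legged} can reach translated copies within $T_0$.
Then it is described by the single speed $v$.
Any path with speed at most ${(1-\eta)v}$ that clears all moving obstacles by $CMT_0/\sqrt{\eta}$ can be followed safely forever, and $T_0$ need not be small.
Unlike Theorem~\ref{thm:tracking}, this result uses the future of the path, which a backup trajectory provides.
\end{remark}

\subsection{Optimality of the Exponents}

The lower bounds in parts (b) and (c) below apply to all Lipschitz ROMs~(\ref{eq:rom}), however they are constructed.

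\begin{theorem} \label{thm:sharp}
\textit{
Let ${T,L_1>0}$.
There is ${c>0}$ such that, for all sufficiently small ${\eps>0}$, there are undisturbed systems with ${M=1}$ and ${n=2}$ of the following kinds. \\
(a) A FOS with shortfall at most $\eps$ relative to the ROM ${\dot{y}=0}$, for which ${E_+ \geq c\,\eps^{1/3}}$. \\
(b) A FOS with ${P(\X)=\R^2}$ and ${\eps_0 \leq \eps}$ for every horizon, for which every $L_1$-Lipschitz ROM~(\ref{eq:rom}) has ${E \geq c\,\eps^{1/2}}$. \\
(c) An isotropic FOS with ${\eps_0 \leq \eps}$ for every horizon, for which every $L_1$-Lipschitz ROM~(\ref{eq:rom}) has ${E \geq c\,\eps^{2/3}}$.
}
\end{theorem}

\begin{proof}
(a) The FOS moves at unit speed in cycles of two phases.
First it moves radially away from the origin for time $\eps$, in a fixed direction if it starts at the origin.
Then it moves along the straight line perpendicular to that radius, with sign and duration chosen by the controller.
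From any state, it can reach a second phase with ${p^\top\dot{x} \geq 0}$ within time $\eps$ and remain there.
Hence ${\sigma \leq \eps}$.

Start a cycle at the origin, and suppose that $J$ cycles begin in $[0,T]$.
The radial phases give ${\|x(T)\| \geq (J-1)\eps}$.
Each second phase increases $\|x\|^2$ by its squared duration, so the Cauchy-Schwarz inequality gives ${\|x(T)\| \geq (T-J\eps)/\sqrt{J}}$.
Let ${\eps \leq T/8}$.
Use the first bound if ${J \geq (T/\eps)^{2/3}}$ and the second one otherwise, to obtain ${\|x(T)\| \geq (\eps T^2)^{1/3}/2}$.
For ${h=-\|x\|}$ the ROM has margin zero, which proves the claim.

(b), (c) Consider a robot that either stands still or runs with a constant velocity from a set $\Gamma$ of unit vectors.
It can stop at any time, but it must stand for time $\eps$ before each new run.
From any state it can wait for $\eps$ and then replay any displacement curve, so ${\eps_0 \leq \eps}$.

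Fix ${T_1 \in (0,T]}$ with ${\ee^{L_1T_1}-1 \leq 1/10}$.
For (b), let:
\begin{equation}
    \alpha = \tfrac{\pi}{4}, \quad \ell = \tfrac12 (\eps T_1)^{1/2}, \quad \Gamma = \{(\cos\alpha,\pm\sin\alpha)\}.
\end{equation}
For (c), let $\Gamma$ be the unit circle and:
\begin{equation}
    \ell = \tfrac12 (\eps T_1^2)^{1/3}, \quad \alpha = \ell/T_1.
\end{equation}
Set ${a = \ell\sin\alpha}$, which is of order $\eps^{1/2}$ in (b) and $\eps^{2/3}$ in (c).
For small $\eps$ we have ${\eps \leq a/100}$ and ${\cos\alpha \geq 0.7}$.
We show that ${E \geq a/50}$.

Let $x^1$ start at the origin and run alternately with the velocities ${(\cos\alpha,\sin\alpha)}$ and ${(\cos\alpha,-\sin\alpha)}$.
Each run lasts ${2\ell-\eps}$ and is followed by a pause of length $\eps$.
Let ${x^2(t) = x^1(t+\ell) - (\ell\cos\alpha,0)}$, which is also a motion.
Then ${\|x^1-x^2\| \leq a+\eps}$.
Let ${\bar{x} = (x^1+x^2)/2}$.

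{\em An accurate ROM forces the FOS to follow $\bar{x}$.}
Let ${E'>E}$.
The environments ${h(t,x) = -\|x-z(t)\|}$ show that every motion $z$ of either system is within $E'$ of a motion of the other on $[0,T]$.
Take ROM motions $y^1,y^2$ within $E'$ of $x^1,x^2$.
Since velocity sets are convex, their midpoint $\bar{y}$ satisfies:
\begin{equation}
    \dist(\dot{\bar{y}},\F(\bar{y})) \leq L_1 \big( (a+\eps)/2+E' \big).
\end{equation}
Apply~(\ref{eq:filippov}) and pass back to the FOS.
This gives a motion $x$ such that, on $[0,T_1]$:
\begin{equation}
    \|x-\bar{x}\| \leq 2E' + \big( (a+\eps)/2+E' \big)/10.
\label{eq:midpoint}
\end{equation}
If ${E<a/50}$, we can choose $E'$ so that the right-hand side is at most $a/10$.

{\em The FOS cannot follow $\bar{x}$ within $a/10$.}
The second coordinate of $\bar{x}$ is within $\eps$ of a piecewise linear function with slopes ${\sin\alpha,0,-\sin\alpha,0,\ldots}$ on consecutive intervals of length $\ell$.
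Consider a window ${[j\ell-\ell/2,\,j\ell+\ell/2] \subset [0,T_1]}$ with integer $j$.
The second difference of that function over the endpoints and the center is ${\pm a/2}$.
So the second difference of $x$ has norm at least ${a/2-4(a/10+\eps)>\eps}$.

If $x$ stood for less than $\eps$ in total during the window, the window would contain only one run, and this norm would be at most $\eps$.
Hence $x$ stands for at least $\eps$ in every window.

Choose an even $J$ with ${T_1/(2\ell) \leq J \leq T_1/\ell-1/2}$.
Over the windows ${j=1,\ldots,J}$, the first coordinate of $\bar{x}$ advances by ${J(\ell-\eps/2)\cos\alpha}$.
That of $x$ advances by at most ${J(\ell-\eps)(\cos\alpha+\kappa)}$, where ${\kappa=0}$ in (b) and ${\kappa = 1-\cos\alpha}$ in (c).
In (c), ${\kappa\ell \leq \alpha^2\ell/2 = \eps/16}$.
So in both cases:
\begin{equation}
    \frac{a}{5} \geq J \Big( \frac{\eps\cos\alpha}{2} - \kappa\ell \Big) \geq \frac{J\eps}{4} \geq \frac{\eps T_1}{8\ell}.
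\end{equation}
The right-hand side equals ${\ell/2 \geq a/2}$ in (b) and ${\ell^2/T_1 \geq a}$ in (c).
This is a contradiction, so ${E \geq a/50}$.
\end{proof}

\section{CONCLUSIONS}
\label{sec:concl}

For systems whose reduced order state has bounded speed, this paper characterized the existence of a Lipschitz model that predicts finite-horizon safety margins in all environments.
The criterion involves only directional progress.
For undisturbed systems with a closed convex set of reduced order states, a control-affine model and a causal tracking controller were constructed, with a discrepancy bound that holds for all time under the true actuation limits.
The exponents in Theorems~\ref{thm:sound},~\ref{thm:existence}(b) and~\ref{thm:isotropic} are optimal.
We have not shown that the exponent in Theorem~\ref{thm:existence}(c), or the dependence on $n$, is optimal.
The constructions presuppose access to the maneuvers of the full order system, and computing these efficiently is left for future work.

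\section*{APPENDIX}

\begin{proof}[Proof of Lemma~\ref{lemma:comparison}]
Fix ${\eps'>\eps}$ and a controller of system $2$ from $Y$.
We control system $1$ while simulating system $2$ under this controller, choosing its disturbance ourselves.
At time $k\Delta$, let $X_k,Y_k$ be the states and $x_k,y_k$ the reduced order states.
Write ${y_k-x_k = r_kp}$ with ${r_k \geq 0}$ and ${\|p\|=1}$.

The remainder of the fixed controller is a controller from $Y_k$.
So some continuation of the simulated disturbance gives ${p^\top(y_{k+1}-y_k) \leq W_2(Y_k,p,\Delta)+(\eps'-\eps)/2}$.
On system $1$, apply a controller that guarantees ${p^\top(x_{k+1}-x_k) \geq W_1(X_k,p,\Delta)-(\eps'-\eps)/2}$.
By~(\ref{eq:comparison}):
\begin{align}
\begin{split}
    r_{k+1}^2 & \leq r_k^2 + 2r_k \big( \eps' + (\ee^{L\Delta}-1)r_k \big) + 4M^2\Delta^2 \\
    & \leq \ee^{2L\Delta}r_k^2 + 2\eps' r_k + 4M^2\Delta^2.
\end{split}
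\end{align}
Thus ${q_k = \ee^{-Lk\Delta}r_k}$ satisfies ${q_{k+1}^2 \leq (q_k+\eps')^2+4M^2\Delta^2}$ and ${q_0=0}$.
Induction gives ${q_k \leq k\eps' + 2M\Delta\sqrt{k}}$.

Between samples, the distance exceeds its value at the nearest sample by at most $M\Delta$.
Hence every resulting motion of system $1$ is within ${\ee^{LT}(N\eps'+3MT/\sqrt{N})}$ of a motion generated by the fixed controller.
Since $h$ is $1$-Lipschitz, the claim follows by taking the supremum over that controller and letting ${\eps' \to \eps}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:interpolation}]
Let ${\gamma=\eps/\Delta}$, and consider the cubic grid in $\R^n$ with spacing $\gamma/L$, nodes $y_i$ and multilinear hat functions $\chi_i$.
For each node, choose $X_i$ such that $P(X_i)$ is the projection of $y_i$ onto $P(\X)$.
Each $\A(X_i)$ lies in the ball of radius $M$.
It therefore contains a $\gamma$-net of $m_0$ points, with repetitions allowed and $m_0$ independent of $i$.
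Let these points be the columns of $G_i$, and let $Q_i$ be their convex hull.

Divide the nodes into $2^n$ classes by the parities of their grid coordinates.
Give each class one input vector in the standard simplex of $\R^{m_0}$, and denote by $u_{[i]}$ the input of the class of node $i$.
Define the ROM:
\begin{equation}
    \dot{y} = \sum\nolimits_i \chi_i(y) G_i u_{[i]}.
\end{equation}
At each $y$, at most one hat function per class is nonzero.
Hence ${\F(y) = \sum_i \chi_i(y)Q_i}$, whose support function interpolates those of the $Q_i$ multilinearly.

The projection onto $P(\X)$ is $1$-Lipschitz.
By~(\ref{eq:hulls}), the support functions of $Q_i$ at adjacent nodes therefore differ by at most $4\gamma$ on unit vectors.
So each partial derivative of the interpolant is at most $4L$ in magnitude, and $\F$ is $4\sqrt{n}L$-Lipschitz.
If ${\chi_i(y)>0}$, then ${\|y_i-y\| \leq \sqrt{n}\gamma/L}$, and~(\ref{eq:hulls}) gives:
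\begin{equation}
    \dH(Q_i,\A(X)) \leq 2L\|y-P(X)\| + (2\sqrt{n}+2)\gamma.
\end{equation}
Averaging with the weights $\chi_i(y)$ yields~(\ref{eq:match}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:game}]
Use~(\ref{eq:progress}) for all ${p \in \R^n}$.
Then ${W(X,\cdot,\Delta)/\Delta}$ is positively homogeneous and $M$-Lipschitz.
Let $H(y,p)$ be the minimum of $M\|p\|$ and:
\begin{equation}
    \inf_{X} \big( W(X,p,\Delta)/\Delta + 2L\|y-P(X)\|\,\|p\| \big).
\end{equation}
States with ${L\|y-P(X)\|>M}$ do not affect this minimum.
Hence $H$ is positively homogeneous and $3M$-Lipschitz in $p$.
For unit $p$, it is $2L$-Lipschitz in $y$ and ${|H| \leq M}$.
By~(\ref{eq:defect}):
\begin{equation}
    |\Delta H(P(X),p) - W(X,p,\Delta)| \leq \eps.
\label{eq:hamiltonian}
\end{equation}

With ${\|w\|=1}$, ${u_0 \in [0,1]}$ and ${\|u_1\| \leq 1}$, define:
\begin{equation}
    \dot{y} = \big( H(y,w)-2Mu_0 \big) w + 3M(I-ww^\top)u_1.
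\end{equation}
This ROM is $2L$-Lipschitz and has speed at most $5M$.
Fix a unit vector $p$, and write ${p = sw+p_\perp}$ with $p_\perp$ orthogonal to $w$.
The maximum of $p^\top\dot{y}$ over the inputs is:
\begin{equation}
    sH(y,w) + 2M\max\{-s,0\} + 3M\|p_\perp\|.
\end{equation}
If ${s \geq 0}$, this is at least $H(y,p)$ by the Lipschitz property in $p$.
If ${s<0}$, it is at least ${M|s|+3M\|p_\perp\| \geq M \geq H(y,p)}$.
A maximizing input can be chosen as a Borel function of $w$ alone, which defines a controller.
On the other hand, ${w \equiv p}$ forces ${p^\top\dot{y} \leq H(y,p)}$ for all inputs.

Along any motion, ${|H(y(t),p)-H(y(0),p)| \leq 10LMt}$.
Thus ${|\Wr(y,p,\Delta)-\Delta H(y,p)| \leq 5LM\Delta^2}$.
The claim follows from~(\ref{eq:hamiltonian}) and the Lipschitz property in $y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:pursuit}]
We first note that fast motions are nearly straight.
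Suppose that ${p^\top(x(s)-x(0)) \geq s-6\eps}$ for a unit vector $p$.
For ${t \in [0,s]}$, (P1) gives ${p^\top(x(t)-x(0)) \geq t-7\eps}$ and ${\|x(t)-x(0)\| \leq t+\eps}$.
Therefore:
\begin{equation}
    \|x(t)-x(0)-tp\|^2 \leq \eps^2+16\eps s.
\label{eq:straight}
\end{equation}

{\em Following a curve.}
Let $y$ have speed at most ${1-\eta}$, with ${y(0)=x_0=P(X)}$ and ${t_0=0}$.
Suppose that the FOS is at $x_k$ at time $t_k$.
For ${\tau \geq t_k}$, the function ${\|y(\tau)-x_k\|-(\tau-t_k)}$ starts nonnegative and decreases at rate at least $\eta$.
Its unique zero $\tau_k$ is the time of interception at unit speed.
Write:
\begin{equation}
    s_k = \tau_k-t_k, \quad y(\tau_k)-x_k = s_kp_k, \quad \|p_k\|=1.
\end{equation}
Apply (P2) with direction $-p_k$ for time $2\eps$, and then with direction $p_k$ for time $s_k/2$.
This ends at ${t_{k+1} = t_k+2\eps+s_k/2}$.
By (P1) and (P2), ${D = x_{k+1}-x_k}$ satisfies:
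\begin{equation}
    \tfrac12 s_k-4\eps \leq p_k^\top D \leq \tfrac12 s_k, \quad \|D\| \leq \tfrac12 s_k+3\eps.
\label{eq:step}
\end{equation}
Expanding the square gives ${\|s_kp_k-D\| \leq s_k/2+11\eps}$.

Let ${\tau' = \max\{\tau_k,t_{k+1}\}}$, ${r = \tau'-t_{k+1}}$ and ${b = y(\tau')-x_{k+1}}$.
If ${r>0}$, then ${r = s_k/2-2\eps}$, ${b = s_kp_k-D}$ and ${p_k^\top b \geq r}$.
If ${r=0}$, then ${\tau'-\tau_k = 2\eps-s_k/2}$.
In either case:
\begin{equation}
    r \leq \|b\| \leq r+13\eps.
\label{eq:b}
\end{equation}
Consequently ${\tau' \leq \tau_{k+1} \leq \tau'+13\eps/\eta}$.
So $\tau_k$ is nondecreasing, ${s_{k+1} \leq s_k/2+13\eps/\eta}$, and ${s_k \leq \bar{s} = 26\eps/\eta}$ for all $k$.

Next we show that $y$ is nearly aligned with $p_k$ on $[t_k,\tau_k]$.
The definition of $p_{k+1}$ and~(\ref{eq:b}) give:
\begin{equation}
    0 \leq \int_{\tau'}^{\tau_{k+1}} \! (1-p_{k+1}^\top\dot{y})\,{\rm d}t = p_{k+1}^\top b - r \leq 13\eps.
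\label{eq:new}
\end{equation}
Hence the integral of ${\|p_{k+1}-\dot{y}\|^2}$ over $[\tau',\tau_{k+1}]$ is at most $26\eps$.
If ${r>0}$, then ${(p_k+p_{k+1})^\top b \geq 2r}$, so ${\|p_k+p_{k+1}\| \geq 2r/(r+13\eps)}$.
It follows that:
\begin{equation}
    r\|p_{k+1}-p_k\|^2 \leq 4r \big( 2-\|p_k+p_{k+1}\| \big) \leq 104\eps.
\label{eq:turn}
\end{equation}

Define the functions:
\begin{align}
\begin{split}
    \mu_k & = (p_k-\dot{y})\,\mathbf{1}_{[t_k,\tau_k]}, \\
    \nu_{k+1} & = \mu_{k+1} - \mu_k\,\mathbf{1}_{[t_{k+1},\infty)}.
\end{split}
\end{align}
Then $\nu_j$ is supported in $[t_j,\tau_j]$, and~(\ref{eq:new})-(\ref{eq:turn}) give ${\|\nu_j\|_{L^2}^2 \leq 130\eps}$.
Since ${\tau_0=0}$, we have ${\mu_k = \sum_{j=1}^k \nu_j \mathbf{1}_{[t_k,\infty)}}$ almost everywhere.
For ${i \geq j}$ we have ${t_{i+1}-t_i \geq (\tau_j-t_i)/2}$, so ${\tau_j-t_k \leq 2^{j-k}\bar{s}}$.
By the Cauchy-Schwarz inequality:
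\begin{equation}
    \|\mu_k\|_{L^1} \leq \sum_{j=1}^k \big( 130\eps\,2^{j-k}\bar{s} \big)^{1/2} \leq C\eps/\sqrt{\eta}.
\end{equation}

For ${t \in [t_k,t_{k+1}]}$ we have ${t \leq \tau_k+2\eps}$ and:
\begin{equation}
    y(t)-x_k-(t-t_k)p_k = \int_t^{\tau_k} (p_k-\dot{y}(\theta))\,{\rm d}\theta.
\end{equation}
The norm of this vector is at most ${\|\mu_k\|_{L^1}+4\eps}$.
By~(\ref{eq:straight}) and~(\ref{eq:step}), $x(t)$ is also within $C\eps/\sqrt{\eta}$ of ${x_k+(t-t_k)p_k}$.
Each step lasts at least $2\eps$, so the first claim holds for all time.

{\em Approximating a motion.}
Given a motion $x$, set ${t_0=0}$.
Let $t_{k+1}$ be the first time ${t \geq t_k+\eps}$ at which ${\|x(t)-x(t_k)\| \leq (1+\eta)(t-t_k)}$.
By (P1), ${s = t_{k+1}-t_k \leq \eps/\eta}$.
The linear interpolant $y$ of the points $x(t_k)$ has speed at most ${1+\eta}$.

If ${s=\eps}$, then ${\|x-y\| \leq 4\eps}$ on this interval.
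Otherwise, continuity gives ${x(t_{k+1})-x(t_k) = (1+\eta)sp}$ for a unit vector $p$.
Then~(\ref{eq:straight}) yields ${\|x-y\| \leq (\eps^2+16\eps s)^{1/2}+\eta s \leq C\eps/\sqrt{\eta}}$.
\end{proof}

\end{document}
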